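# CONJUGATE GRADIENTS DETERMINE THE LOCAL MINIMAX COST OF SAMPLING A GAUSSIAN FROM ITS PRECISION MATRIX

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the cost of sampling a Gaussian depends on the eigenvalues of its precision matrix. Cost means matrix–vector products in exact arithmetic, and the error allowed is $\delta\le 1/100$ in total variation. For a positive definite $A$, let $k_\delta$ be the least degree of a polynomial $R$ with $R(0)=1$ and $\|R(A)\|_F\le\delta$. Consider the symmetric matrices $B$ that have the eigenvalues of $A$, each with between six and twelve times its multiplicity. On each of them, conjugate gradients (CG) solves a random linear system to accuracy $\delta$ in $k_\delta$ to $2k_\delta$ iterations. We prove that any adaptive randomized algorithm that samples $N(0,B^{-1})$ for all these $B$ needs at least $(k_\delta-3)/6$ products, and that $2k_\delta-1$ suffice. We also give a CG-based sampler that needs no spectral information and, for every $A$, uses fewer than $18k_\delta$ products with probability at least $1-\delta$. Tight worst-case bounds in terms of dimension, condition number, and trace follow.

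**Key words.** conjugate gradient, Gaussian sampling, precision matrix, total variation, matrix–vector complexity, lower bound

**AMS subject classifications.** 65F10, 65C10, 65Y20, 68Q17

## 1. Introduction.

In spatial statistics and Bayesian inverse problems, a Gaussian is often specified by an $n\times n$ precision matrix $A$ that is too large to factor but cheap to apply. The mean is found by solving a linear system, usually with CG. The cost of that solve depends on the whole distribution of the eigenvalues and can be far below what the condition number $\kappa$ predicts. It is natural to ask which property of the eigenvalues governs the cost of a sample.

Building on Schneider and Willsky [13], Parker and Fox [12] obtained a sampler by adding one line to CG. They found that it behaves like a Lanczos eigensolver. Clusters of eigenvalues, which help CG, prevent it from capturing the variance. They argued that a sampler should not have to resolve eigenpairs, and proposed polynomial filters as a remedy. This leaves a basic question. For a given distribution of eigenvalues, is sampling harder than a CG solve, easier, or the same?

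Upper bounds come from polynomial approximation. The error of the Lanczos approximation to $A^{-1/2}z$ is controlled by the CG residual [6, 14], and polynomial samplers are developed in [4, 7].

The lower bounds for sampling known to us concern specially constructed spectra. Chewi et al. [3] proved the worst-case upper bound $O(\min\{n,\sqrt\kappa\log(n/\delta)\})$ and matched it at constant accuracy when $\kappa\le n^{1/5-c}$. Zhou and Suzuki [16] raised the lower bound to

$$\Omega\Big(\min\Big\{n,\ \sqrt\kappa\,\log\Big(1+\frac{n}{\sqrt\kappa\,\delta}\Big)\Big\}\Big).\tag{1.1}$$

They also extended a construction of [11] with a known Chebyshev spectrum to $\kappa\le n^{1-c}$. For linear systems, Chen et al. [2, Theorem 1.7] treat eigenvalues in an arbitrary compact set, with no restriction on the dimension. For sampling, the number of eigenvalues in each part of the set matters. Moreover, the standard reduction to block Krylov methods [3] replaces $q$ products by on the order of $q^2$ vectors, and so loses its force unless the dimension is large compared with $q^2$ [16, section 4.4].

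In this paper we answer the question for every distribution of eigenvalues, in a local minimax sense. To each $A$ we attach the family $\mathcal C(A)$ of symmetric matrices with the same eigenvalues and between six and twelve times the multiplicities. CG needs the same number of iterations on all members, within a factor of two. We prove that, up to absolute constants, this is also the number of products needed to sample throughout $\mathcal C(A)$. The lower bound applies to every algorithm that accesses the matrix through products, including Langevin and Hamiltonian samplers, even if it is told the eigenvalues. Nothing is assumed about dimension, conditioning, or gaps.

The lower bound concerns the hardest member of $\mathcal C(A)$. It is not a statement about an algorithm designed for one spectrum with exactly known multiplicities. Throughout, arithmetic is exact, only products are counted, and the main theorems assume $\delta\le1/100$.

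The proof rests on an exact identity. If one two-dimensional eigenspace is deleted from a randomly rotated matrix, then certain expectations produced by any $q$-product algorithm depend on the deleted eigenvalue through polynomials of degree $2q$. A single deletion gives only a weak signal. We accumulate the signal over many random deletions and thereby extract a CG residual polynomial from an arbitrary sampler.

Section 2 describes the model and the sampler. Section 3 contains the main theorems, and section 4 applies them to several families of matrices. Two technical proofs are given in the appendix.

## 2. Mathematical preliminaries.

**2.1. Sampling with matrix–vector products.** A *$q$-product sampler* is given the order of a symmetric matrix $B$ and a random seed independent of $B$. For $l=1,\dots,q$, it chooses a vector $v_l$ and observes $Bv_l$. It then returns a vector $y$. Each $v_l$, and $y$, may be any Borel function of the seed and the earlier observations.

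Write $\mathrm{TV}(P,Q)=\sup_E|P(E)-Q(E)|$. For a family $\mathcal F$ of positive definite matrices, let $q_\delta(\mathcal F)$ be the least $q$ for which some $q$-product sampler satisfies

$$\mathrm{TV}\big(\mathrm{law}(y),N(0,B^{-1})\big)\le\delta\qquad\text{for every }B\in\mathcal F .$$

The sampler may depend on $\mathcal F$ and $\delta$ in any way.

Let $A$ be real, symmetric, and positive definite, with eigenvalues $\lambda_1,\dots,\lambda_n$, of which $m$ are distinct. A *residual polynomial* is a real polynomial $R$ with $R(0)=1$. Minimizing over residual polynomials, define

$$\epsilon_k=\epsilon_k(A)=\min_{\deg R\le k}\|R(A)\|_F,\qquad k_\delta(A)=\min\{k:\epsilon_k\le\delta\}.\tag{2.1}$$

For $0<\delta<1$ we have $1\le k_\delta\le m$. Squaring a minimizer shows that $\epsilon_{2k}\le\epsilon_k^2$.

Let $\mathcal C(A)$ be the set of real symmetric matrices whose eigenvalues are those of $A$, each with at least $6$ and at most $12$ times its multiplicity in $A$. The eigenvectors are arbitrary, and the order ranges from $6n$ to $12n$.

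**2.2. The CG polynomial for a random right-hand side.** Apply CG to $Bx=b$ from $x^0=0$, and write its residuals as $r^l=\nu_l(B)b$. Let $R_k$ minimize $\|R(B)b\|_2$ over residual polynomials of degree at most $k$, and let $\rho_k$ be the minimum. Every such polynomial is an affine combination of $\nu_0,\dots,\nu_k$, and the $r^l$ are orthogonal. This gives the standard relations (see [5])

$$\rho_k^{-2}=\sum_{l=0}^k\|r^l\|_2^{-2},\qquad R_k=\rho_k^2\sum_{l=0}^k\|r^l\|_2^{-2}\,\nu_l .\tag{2.2}$$

If $r^k=0$, then $\rho_k=0$ and $R_k=\nu_k$.

The number $\rho_k$ is also the energy-norm error after $k$ CG iterations on the system with solution $B^{-1/2}b$. For $b\sim N(0,I)$, that solution has law $N(0,B^{-1})$.

LEMMA 2.1. *Let $B$ have the eigenvalues of $A$, with between $p$ and $P$ times their multiplicities, where $3\le p\le P$ are integers. Let $b\sim N(0,I)$.*

1. *$E\rho_k^2\le P\epsilon_k^2$. If $\epsilon_k>0$, then $E\rho_k^{-2}\le\epsilon_k^{-2}/(p-2)$.*
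2. *For $1\le k\le m$, almost surely $R_k$ is unique and has $k$ positive zeros. The same holds for the minimizer in (2.1).*
3. *If $p=P=5$ and $1\le k\le m$, then $E\|R_k(A)\|_F^2\le5\epsilon_k^2$.*

*Proof.* See Appendix A.1. □

By part 1 and Jensen's inequality, every $B\in\mathcal C(A)$ satisfies

$$4\epsilon_k^2\le E\rho_k^2\le12\epsilon_k^2 .$$

Hence, for $\delta\le1/100$, the number of CG iterations that brings the root-mean-square energy error down to $\delta$ lies between $k_\delta(A)$ and $2k_\delta(A)$. In this sense $k_\delta(A)$ is the cost of one CG solve.

**2.3. From a residual polynomial to a sample.** Let $R$ be a residual polynomial of degree $k\ge1$ whose zeros are all positive. Then $R(-t)\ge1$ for $t\ge0$, and we define

$$s_R(x)=\frac1\pi\int_0^\infty\frac{1-R(x)/R(-t)}{x+t}\,\frac{dt}{\sqrt t}.$$

The first fraction in the integrand is a polynomial in $x$ of degree less than $k$, with coefficients of size $O(1/(1+t))$. Thus $s_R$ is a polynomial of degree less than $k$. It interpolates $x^{-1/2}$ at the zeros of $R$. The estimate (2.3) below is the usual one for Lanczos approximations of the inverse square root [6, 14].

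LEMMA 2.2. *For every positive definite $B$,*

$$\mathrm{TV}\big(N(0,s_R(B)^2),N(0,B^{-1})\big)\le\|R(B)\|_F .$$

*Proof.* For $x>0$ we have $x^{-1/2}=\pi^{-1}\int_0^\infty(x+t)^{-1}t^{-1/2}dt$. Therefore

$$1-\sqrt x\,s_R(x)=\chi(x)R(x),\qquad 0<\chi(x)=\frac{\sqrt x}{\pi}\int_0^\infty\frac{dt}{R(-t)(x+t)\sqrt t}\le1.\tag{2.3}$$

The squared Hellinger affinity of $N(0,\sigma^2)$ and $N(0,1)$ is $2|\sigma|/(1+\sigma^2)\ge1-(1-\sigma)^2$. Affinities multiply over independent coordinates, and $\mathrm{TV}^2$ is at most one minus the squared affinity. So

$$\mathrm{TV}\big(N(0,\mathrm{diag}(\sigma_j^2)),N(0,I)\big)^2\le\sum_j(1-\sigma_j)^2.\tag{2.4}$$

Take $\sigma_j=\sqrt{\mu_j}\,s_R(\mu_j)$, where the $\mu_j$ are the eigenvalues of $B$. □

CG can find a suitable $R$ without any information about the spectrum.

ALGORITHM 1 (sampler from $N(0,A^{-1})$). *Given $\delta$, draw independent standard Gaussian vectors $b\in\mathbb R^{3n}$, $b'\in\mathbb R^{5n}$, and $z\in\mathbb R^n$.*

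1. Run CG on $(I_3\otimes A)x=b$. Let $\tau$ be the first $k\ge1$ with $\rho_k\le\delta/5$.
2. Run $\tau$ iterations of CG on $(I_5\otimes A)x=b'$, and form $R=R_\tau$ for this run by (2.2).
3. Return $y=s_R(A)z$.

The algorithm uses at most $9\tau-1$ products with $A$. Apart from polynomial coefficients, it stores a fixed number of vectors of length $n$.

## 3. The cost of a sample.

**3.1. Sampling costs one CG solve.** The following is our main result.

THEOREM 3.1. *For every symmetric positive definite $A$ and every $0<\delta\le1/100$,*

$$\frac{k_\delta(A)-3}{6}\ \le\ q_\delta(\mathcal C(A))\ \le\ 2k_\delta(A)-1 .$$

*Proof of the upper bound.* Let $R$ attain the minimum in (2.1) for $k=k_\delta(A)$. Its zeros are positive by Lemma 2.1. For $B\in\mathcal C(A)$ we have $\|R^2(B)\|_F\le\sqrt{12}\,\delta^2\le\delta$. Return $s_{R^2}(B)z$ with $z\sim N(0,I)$, and apply Lemma 2.2. □

The lower bound is proved in section 3.3. The sampler just described uses the eigenvalues, but knowing them saves only a constant factor.

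THEOREM 3.2. *For every symmetric positive definite $A$ and every $0<\delta\le1/100$, the output of Algorithm 1 is within $\delta$ of $N(0,A^{-1})$ in total variation. With probability at least $1-\delta$, the algorithm uses fewer than $18k_\delta(A)$ products.*

*Proof.* Put $\eta=\delta/5$. We have $\tau\le m$, and $\tau$ is independent of $b'$. Convexity of total variation, Lemma 2.2, and part 3 of Lemma 2.1 bound the error by

$$E\|R(A)\|_F\le\sqrt5\,E\epsilon_\tau .$$

For $0<t<\epsilon_0$, let $k$ be the largest index with $\epsilon_k>t$. If $\epsilon_\tau>t$, then $\tau\le k$, so $\rho_k\le\eta$ in the first run. Part 1 of Lemma 2.1, with $p=3$, gives

$$\Pr(\epsilon_\tau>t)\le\eta^2E\rho_k^{-2}\le\eta^2/t^2 .$$

Hence $E\epsilon_\tau\le\int_0^\infty\min\{1,\eta^2/t^2\}\,dt=2\eta$, and the error is at most $2\sqrt5\,\eta<\delta$.

Finally, with $k=2k_\delta(A)$,

$$\Pr(\tau>k)\le E\rho_k^2/\eta^2\le3\delta^4/\eta^2=75\delta^2\le\delta .\qquad\square$$

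**3.2. Deleting one eigenplane.** We test a sampler with a quadratic form that is diagonal in the unknown eigenbasis. A *tagged plane* is a pair $(\mu,t)$ of real numbers. It stands for a two-dimensional space on which the input matrix acts as $\mu$ and the test matrix acts as $t$.

Given a list $\mathcal L$ of $N\ge1$ tagged planes, let $\Lambda$ and $T$ be the diagonal matrices of order $2N$ that contain each $\mu$ and each $t$ twice, in corresponding positions. Let $U$ be Haar distributed on the orthogonal group. Run a fixed $q$-product sampler on $U\Lambda U^T$, call its output $y$, and set

$$F(\mathcal L)=E\exp\Big(\tfrac{\mathrm i}{2}\,y^TUTU^Ty\Big).\tag{3.1}$$

The sampler does not see the tags, and the order of the list does not affect $F$.

LEMMA 3.3. *Let $\mathcal L=((\mu_a,t_a))_{a=0}^N$ with $N\ge1$, and let $\mathcal L_a$ be this list with plane $a$ deleted. Suppose that real numbers $\beta_a$ satisfy*

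$$\sum_a\beta_a\,p(\mu_a)=\sum_a\beta_a\,t_a\,p(\mu_a)=0\tag{3.2}$$

*for every polynomial $p$ of degree at most $2q$. Then every $q$-product sampler satisfies*

$$\sum_a\beta_aF(\mathcal L_a)=0.$$

*Proof.* See Appendix A.2. □

The lemma assumes nothing about the accuracy of the sampler. For $q=0$ it is a form of the classical linear relation among B-splines with one knot omitted (see [10] for the multivariate theory). Its role resembles that of the polynomial method in query complexity [1].

**3.3. Every sampler yields a polynomial.** The next theorem holds for any covariance that is a positive function of the matrix. Its proof uses three ideas from earlier lower bounds: unknown multiplicities chosen by duality with polynomial approximation [3], a quadratic test in the hidden eigenbasis [11, 16], and Poissonization combined with moment matching [15].

THEOREM 3.4. *Let $f$ be positive on the eigenvalues of $A$, and let $0\le\delta<1/17$. Suppose that a $q$-product sampler is within $\delta$ of $N(0,f(B))$ in total variation for every $B\in\mathcal C(A)$. Then some real polynomial $S$ of degree at most $2q$ satisfies*

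$$\sum_{j=1}^n\Big(1-\frac{S(\lambda_j)}{f(\lambda_j)}\Big)^6\le(17\delta)^6 .$$

*Proof.* Write $f_j=f(\lambda_j)$, and suppose that no such $S$ exists. By the duality between $\ell^6$ and $\ell^{6/5}$, there is a vector $c\in\mathbb R^n$ with

$$\sum_j|c_j|^{6/5}\le1,\qquad \sigma:=\sum_jc_j>17\delta,\qquad \sum_j\frac{c_j\,p(\lambda_j)}{f_j}=0\quad(\deg p\le2q).\tag{3.3}$$

Since $17\delta<1$, we may scale $c$ down so that also $\sigma\le1$. Define

$$b_j=|c_j|^{2/5},\qquad\theta_j=\tfrac14\,\mathrm{sgn}(c_j)\,|c_j|^{3/5}.$$

Then

$$b_j\theta_j=c_j/4,\qquad\sum_jb_j^3\le1,\qquad\sum_j\theta_j^2\le1/16 .\tag{3.4}$$

*Step 1: the matrices.* For each $j$, take three *plus planes* $(\lambda_j,\theta_j/f_j)$ and three *minus planes* $(\lambda_j,-\theta_j/f_j)$. A configuration $\omega=(\omega_j^+,\omega_j^-)_{j\le n}$ records how many planes of each kind are deleted. We require $N_j:=\omega_j^++\omega_j^-\le3$. Between three and six planes remain for each $j$, so the resulting matrices belong to $\mathcal C(A)$.

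Let $F(\omega)$ be (3.1) for the remaining planes, and let $F^*(\omega)$ be the same expectation for an exact sample from $N(0,f(B))$. The accuracy assumption, applied for each $U$, shows that $G=F-F^*$ satisfies

$$|G(\omega)|\le2\delta .\tag{3.5}$$

For an exact sample, each plane with index $j$ contributes $\pm\theta_j$ times an independent standard exponential variable to $\frac12y^TUTU^Ty$. Thus

$$F^*(\omega)=\prod_j(1-\mathrm i\theta_j)^{\omega_j^+-3}\,(1+\mathrm i\theta_j)^{\omega_j^--3}.\tag{3.6}$$

*Step 2: one more deletion.* Suppose that $N_j\le2$ for all $j$, so that a plane of each kind remains. Let $e_j^\pm$ denote one further deletion, and write

$$\Delta_jG(\omega)=G(\omega+e_j^+)-G(\omega+e_j^-).$$

Apply Lemma 3.3 to the remaining planes. For each $j$, put weight $b_j$ on one plus plane, weight $-b_j$ on one minus plane, and weight zero on the others. The first sum in (3.2) cancels in pairs. The second equals $\frac12\sum_jc_jp(\lambda_j)/f_j$, which is zero by (3.3). Hence $\sum_jb_j\Delta_jF(\omega)=0$.

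On the other hand, (3.6) gives $\Delta_jF^*=-2\mathrm i\theta_jF^*$. Subtracting, we obtain

$$\sum_jb_j\,\Delta_jG(\omega)=\frac{\mathrm i\sigma}{2}F^*(\omega).\tag{3.7}$$

*Step 3: many deletions.* For $0\le u\le1$, choose the pairs $(\omega_j^+,\omega_j^-)$ independently, with

$$\Pr\nolimits_u(\omega_j^+=r,\ \omega_j^-=s)=\frac{(ub_j)^r\,((1-u)b_j)^s}{r!\,s!\,z_j}\quad(r+s\le2),\qquad z_j=1+b_j+\tfrac12b_j^2 .$$

Thus $N_j$ is a Poisson variable conditioned to be at most two, and each deletion removes a plus plane with probability $u$. Differentiating the $j$th factor and shifting $r$ or $s$ by one gives

$$\frac{d}{du}E_uG=\sum_jb_j\,E_u\big[\mathbf 1_{\{N_j\le1\}}\Delta_jG\big].$$

Taking expectations in (3.7) therefore yields

$$\frac{\mathrm i\sigma}{2}E_uF^*=\frac{d}{du}E_uG+\sum_jb_j\,E_u\big[\mathbf 1_{\{N_j=2\}}\Delta_jG\big].$$

We have $\Pr_u(N_j=2)\le b_j^2/2$ and $|\Delta_jG|\le4\delta$. By (3.4), the last sum has modulus at most $2\delta$. Integrating over $u$ and using (3.5) at the endpoints, we find

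$$\frac\sigma2\,\Big|\int_0^1E_uF^*\,du\Big|\le6\delta .\tag{3.8}$$

*Step 4: the integral is not small.* We have $E_uF^*=Ee^{\mathrm iZ}$ with $Z=\sum_j\theta_jY_j$. Here the $Y_j$ are independent, and $Y_j$ is a sum of $3-\omega_j^+$ standard exponential variables minus a sum of $3-\omega_j^-$ others. Directly,

$$EY_j=(1-2u)EN_j,\qquad EN_j=b_j-\frac{b_j^3}{2z_j}.$$

By (3.4) and $\sigma\le1$,

$$|EZ|\le\frac\sigma4+\frac12\sum_j|\theta_j|\,b_j^3\le\frac38 .$$

Since $b_j\le1$, we have $\Pr_u(N_j=2)\le1/5$. Hence

$$EY_j^2=E\big[6-N_j+(\omega_j^--\omega_j^+)^2\big]\le6+E[N_j^2-N_j]\le\frac{32}5 .$$

It follows that $EZ^2\le\frac9{64}+\frac25<\frac9{16}$, and so

$$\operatorname{Re}E_uF^*\ge1-\tfrac12EZ^2\ge\frac{23}{32}.$$

Now (3.8) gives $\sigma\le\frac{384}{23}\delta\le17\delta$, contradicting (3.3). □

*Proof of the lower bound in Theorem 3.1.* Apply Theorem 3.4 with $f(x)=1/x$ and $q=q_\delta(\mathcal C(A))$. Then

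$$R(x)=(1-xS(x))^3$$

is a residual polynomial of degree at most $6q+3$, and $\|R(A)\|_F\le(17\delta)^3<\delta$ because $\delta\le1/100$. Hence $k_\delta(A)\le6q+3$. □

REMARK 1. *Exactly repeated eigenvalues are not the source of the difficulty. The same lower bound holds for a sampler that is accurate only on the matrices with distinct eigenvalues that lie within some fixed positive distance of $\mathcal C(A)$.*

To see this, run the sampler on $B+D$, where $D$ is diagonal with independent entries uniform on $[0,\eta]$. Each product with $B+D$ costs one product with $B$. The discriminant of $B+D$ is a nonzero polynomial in $D$, so its eigenvalues are almost surely distinct. As $\eta\to0$, we obtain samplers for $\mathcal C(A)$ with error $\delta+o(1)$, and the strict inequality $(17\delta)^3<\delta$ absorbs the change.

## 4. Examples.

**4.1. Clustered small eigenvalues.** Suppose that all but the $r$ largest eigenvalues of $A$ lie in $[\mu,(1+\gamma)\mu]$, where $0<\gamma<1$. Multiply $(1-x/\mu)^l$ by the factors $1-x/\lambda$ for the $r$ largest eigenvalues. This gives $\epsilon_{r+l}\le\sqrt n\,\gamma^l$, and so

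$$k_\delta(A)\le r+\Big\lceil\frac{\log(\sqrt n/\delta)}{\log(1/\gamma)}\Big\rceil,$$

whatever the condition number. On a precision matrix with a cluster of small eigenvalues, the sampler of Parker and Fox captured about 3% of the variance [12, Table 4.2]. Theorem 3.2 shows that the cluster is no obstacle to sampling.

**4.2. Bounded condition number and trace.** Theorem 3.1 reduces worst-case lower bounds to the construction of a matrix on which CG is slow. Let $\mathcal F(n,\kappa,t)$ consist of the symmetric $n\times n$ matrices $B$ with eigenvalues in $[1,\kappa]$ and $\mathrm{trace}(B-I)\le t$. We allow $t=\infty$.

COROLLARY 4.1. *There are absolute constants $c,C,n_0>0$ such that, for $n\ge n_0$, $\kappa\ge2$, $t\ge n$, and $0<\delta\le1/100$,*

$$cQ\le q_\delta(\mathcal F(n,\kappa,t))\le CQ,\qquad Q=\min\{n,\ \sqrt\kappa\,L,\ t^{1/3}L^{2/3}\},\quad L=\log(n/\delta).$$

*Proof.* For the lower bound, set

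$$K=\lfloor Q/100\rfloor,\qquad N=\lceil n^{1/3}\rceil,\qquad w=(12K/L)^2 .$$

Since $Q\ge\log n$, we may assume $K\ge4$. Let $x_0,\dots,x_K$ be the extreme points of the Chebyshev polynomial $T_K$ transplanted to $[1,1+w]$. Let $a_j$ be the value at zero of the $j$th Lagrange basis polynomial for these points. The $a_j$ alternate in sign, so

$$a:=\sum_j|a_j|=T_K(1+2/w)\le e^{2K/\sqrt w}=e^{L/6}.$$

Let $A$ have the eigenvalue $x_j$ with multiplicity $m_j=\lceil N|a_j|/a\rceil$. Its order is at most $N+K+1$. Every residual polynomial of degree at most $K$ satisfies

$$1=\sum_ja_jR(x_j)\le\Big(\sum_j\frac{a_j^2}{m_j}\Big)^{1/2}\|R(A)\|_F\le\frac{a}{\sqrt N}\|R(A)\|_F .$$

Hence $\epsilon_K(A)\ge\delta^{1/6}>\delta$, and Theorem 3.1 gives $q_\delta(\mathcal C(A))\ge(K-2)/6\ge K/12$.

The definition of $K$ gives

$$w\le0.0144\,\kappa\le\kappa-1,\qquad w\le0.0144\,t^{2/3},\qquad Kw\le0.000144\,t.$$

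Also $N\le2t^{1/3}$. Thus every $B\in\mathcal C(A)$ has $\mathrm{trace}(B-I)\le12(N+2K)w\le t$. Its order is at most $12(N+K+1)$, which is at most $n$ for large $n$. Padding with an identity block gives a matrix $B\oplus I\in\mathcal F(n,\kappa,t)$. A product with $B\oplus I$ costs one product with $B$, and discarding the added coordinates does not increase total variation. The lower bound follows.

For the upper bound, $n$ products determine the matrix, so suppose $Q<n$. Let $B\in\mathcal F(n,\kappa,t)$. All but its $r$ largest eigenvalues are at most $\kappa_r=\min\{\kappa,1+t/(r+1)\}$. Annihilate those $r$ eigenvalues as in section 4.1, and use a Chebyshev polynomial on $[1,\kappa_r]$. This gives

$$k_{\delta/2}(B)\le r+O(\sqrt{\kappa_r}\,L).$$

Take $r=0$ if $Q=\sqrt\kappa L$, and $r=\lfloor Q\rfloor$ otherwise. In both cases $k_{\delta/2}(B)=O(Q)$. By Theorem 3.2, Algorithm 1 with tolerance $\delta/2$, cut off after $O(Q)$ products, has error at most $\delta$. □

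For $t=\infty$, the corollary removes the factor $\sqrt\kappa$ from the logarithm in (1.1) and so matches the upper bound of [3] for all $\kappa\ge2$. For instance, at $\kappa=(n/\log n)^2$ and fixed $\delta$, the bound (1.1) has order $n\log\log n/\log n$, whereas the true cost has order $n$.

**4.3. Powers of a precision matrix.** Lattice versions of Whittle–Matérn fields have covariance $B^{-\alpha}$, where $B$ is a shifted discrete Laplacian [9]. Let $A$ be any positive definite matrix, let $\alpha$ be a positive integer, and let $0<\delta\le\min\{1/100,1/(4\alpha)\}$. The least number of products that samples $N(0,B^{-\alpha})$ to accuracy $\delta$ throughout $\mathcal C(A)$ lies between

$$\frac{k_\delta(A)-3\alpha}{6}\qquad\text{and}\qquad\alpha\,(2k_\delta(A)-1).$$

The lower bound follows from Theorem 3.4 with the residual polynomial $(1-x^\alpha S(x))^3$. For the upper bound, return $s_{R^2}(B)^\alpha z$, where $R$ attains the minimum in (2.1) for $k=k_\delta(A)$. By (2.3), at each eigenvalue the number $\sigma=\sqrt\lambda\,s_{R^2}(\lambda)$ lies in $[1-R(\lambda)^2,1]$. Hence $0\le1-\sigma^\alpha\le\alpha R(\lambda)^2$, and (2.4) bounds the error by $\alpha\sqrt{12}\,\delta^2\le\delta$.

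**4.4. Covariance models.** If $y$ is within $\delta$ of $N(0,B^{-1})$, then $By$ is within $\delta$ of $N(0,B)$. Our upper bounds therefore apply to covariance models at the price of one more product. The lower bound does not carry over, and the two problems treated together in [12] can have very different costs.

Let $A$ have $n-1$ fixed distinct eigenvalues in $[1,2]$ and one eigenvalue $\mu\le1/2$, and let $0<\delta\le1/100$. The residual polynomials of degree less than $n$ that are at most $\delta$ in modulus at the $n-1$ fixed points have uniformly bounded coefficients. Their values at $\mu$ therefore tend to $1$ as $\mu\to0$. For small $\mu$ this gives $k_\delta(A)=n$, so sampling $N(0,B^{-1})$ throughout $\mathcal C(A)$ takes at least $(n-3)/6$ products.

Now let $s_0$ be the Taylor polynomial of degree $l$ for $\sqrt x$ about $x=2$. It is bounded by $2\sqrt2$ on $[0,2]$ and has error $O(2^{-l})$ on $[1,2]$. The polynomial

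$$s(x)=s_0(x)+\big(\sqrt\mu-s_0(\mu)\big)\Big(\frac{2-x}{2-\mu}\Big)^l$$

equals $\sqrt x$ at $\mu$ and has error $O((2/3)^l)$ on $[1,2]$. By (2.4), the vector $s(B)z$ samples $N(0,B)$ throughout the same family with $O(\log(n/\delta))$ products.

## 5. Conclusions.

For every distribution of eigenvalues, the minimax number of products needed to sample over $\mathcal C(A)$ is the CG iteration count $k_\delta(A)$, up to absolute constants. Parker and Fox were right that a sampler need not resolve eigenpairs. On these families, the polynomial filters they proposed cannot be improved by more than a constant factor, whatever use is made of adaptivity, blocking, or accept–reject steps.

Three questions remain open here. We have not determined the cost when the multiplicities are known exactly. We have not characterized the cost of covariance models, which section 4.4 shows can be much smaller. Finally, in finite precision CG behaves as it would on a larger matrix with eigenvalues in small intervals around the true ones [8], and we have not analyzed Algorithm 1 in that setting.

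## Appendix.

**A.1. Proof of Lemma 2.1.** Expanding $b$ in eigenvectors of $B$ gives

$$\|R(B)b\|_2^2=\sum_{j=1}^nw_jR(\lambda_j)^2,$$

where the $w_j\sim\chi^2_{p_j}$ are independent and $p\le p_j\le P$. Let $R^*$ attain $\epsilon_k$.

Using $R^*$ as a trial polynomial shows that $E\rho_k^2\le P\epsilon_k^2$. The normal equations for $R^*$ give $\sum_jR^*(\lambda_j)R(\lambda_j)=\epsilon_k^2$ for every residual polynomial $R$ of degree at most $k$. Taking $R=R_k$ and applying the Cauchy–Schwarz inequality, we get

$$\epsilon_k^4\le\rho_k^2\sum_jR^*(\lambda_j)^2/w_j .$$

Since $Ew_j^{-1}\le1/(p-2)$, part 1 follows.

For part 2, take any positive weights $w_j$. If $k=m$, the unique minimizer vanishes at all the eigenvalues. If $k<m$, the normal equations say that the minimizer is orthogonal to all polynomials of degree less than $k$ with respect to $\sum_jw_j\lambda_j\delta_{\lambda_j}$. It is therefore the $k$th orthogonal polynomial of this measure, normalized at zero. Its zeros lie between the extreme eigenvalues. The choice $w_j=1$ covers (2.1).

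For part 3, fix $j$ and condition on all the weights except $w_j$. Minimize $\sum_{l\ne j}w_lR(\lambda_l)^2$ over residual polynomials of degree at most $k$ with $R(\lambda_j)=r$. The minimum is a nonnegative quadratic function of $r$, say $\phi_0+\ell(r-r_0)^2$ with $\ell\ge0$. Adding $w_jr^2$ and minimizing over $r$ gives

$$R_k(\lambda_j)=\frac{r_0\,\ell}{\ell+w_j}.$$

The $\chi_5^2$ density multiplied by $w^{-2}$ is proportional to the $\chi_1^2$ density, which has mean one. Under the latter, $w$ and the nondecreasing function $w^2/(\ell+w)^2$ have nonnegative covariance. For $w\sim\chi_5^2$, this says that

$$E\frac1{(\ell+w)^2}\le E\frac{w}{(\ell+w)^2}.$$

Thus $ER_k(\lambda_j)^2\le E[w_jR_k(\lambda_j)^2]$. Summing over $j$ gives $E\|R_k(A)\|_F^2\le E\rho_k^2\le5\epsilon_k^2$. □

**A.2. Proof of Lemma 3.3.** All the lists $\mathcal L_a$ give matrices $\Lambda_a,T_a$ of the same order $2N$. The conclusion is linear in the law of the output, so we may fix the seed. Write $v_{q+1}=y$. The sampler is then described by Borel maps

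$$v_l=\Phi_l(Bv_1,\dots,Bv_{l-1}),\qquad l=1,\dots,q+1,$$

which do not depend on $a$.

*Smoothing.* Let $\eta>0$. By the theorems of Lusin and Tietze, each $\Phi_l$ agrees with a continuous map outside a set that its argument enters with probability less than $\eta$ in each of the $N+1$ experiments. Replacing all the $\Phi_l$ by these maps changes a run with probability at most $(q+1)\eta$. It therefore suffices to treat continuous maps.

For continuous maps, add independent $N(0,\zeta I)$ noise to each $v_l$ as it is formed. As $\zeta\to0$, the output converges to the noiseless output, and each $F(\mathcal L_a)$ converges by bounded convergence. It therefore suffices to treat a fixed $\zeta>0$.

*A common density.* Let $g_\zeta$ be the density of the noise. For a matrix $X=[v_1,\dots,v_q,w_1,\dots,w_q,v_{q+1}]$, define

$$h(X)=\prod_{l=1}^{q+1}g_\zeta\big(v_l-\Phi_l(w_1,\dots,w_{l-1})\big).$$

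Put $V=[v_1,\dots,v_q]$. For a given input $B$, the pair $(V,y)$ has Lebesgue density $h([V,BV,y])$.

The Haar average $E\,h(UX)$ is continuous and invariant under left multiplication of $X$ by orthogonal matrices. It therefore equals $H(X^TX)$ for a nonnegative Borel function $H$, which does not depend on $a$. In experiment $a$, the rotated pair $(U^TV,U^Ty)$ has density

$$(V,y)\longmapsto H(X_a^TX_a),\qquad X_a=[V,\Lambda_aV,y].$$

Let $\pi_a$ be the image of Lebesgue measure on the pairs $(V,y)$ under the map

$$(V,y)\longmapsto(\Gamma,Z)=(X_a^TX_a,\ y^TT_ay).$$

Then $H$ has integral one with respect to each $\pi_a$, and

$$F(\mathcal L_a)=\int H(\Gamma)\,e^{\mathrm iZ/2}\,d\pi_a.\tag{A.1}$$

The sampler now appears only through $H$. It remains to find a linear relation among the $\pi_a$.

*Laplace transforms.* Consider a row of $[V,y]$ that belongs to the plane $(\mu,t)$, and write it as a column $\xi\in\mathbb R^{q+1}$. The corresponding row of $X_a$, also written as a column, is $J(\mu)\xi$, where

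$$J(\mu)=\begin{pmatrix}I_q&0\\ \mu I_q&0\\0&1\end{pmatrix}.$$

For a symmetric matrix $M$ near $I_{2q+1}$ and a real $s$ near zero, define

$$K(\mu,t)=J(\mu)^TMJ(\mu)+s\,t\,e_{q+1}e_{q+1}^T .$$

This matrix is positive definite for each of the finitely many planes in $\mathcal L$. The row contributes $\xi^TK(\mu,t)\xi$ to $\mathrm{trace}(M\Gamma)+sZ$. Each plane has two rows, so Gaussian integration gives

$$\begin{aligned}\int e^{-\frac12(\mathrm{trace}(M\Gamma)+sZ)}\,d\pi_a&=\prod_{a'\ne a}\frac{(2\pi)^{q+1}}{\det K(\mu_{a'},t_{a'})}\\&=\det K(\mu_a,t_a)\cdot\frac{(2\pi)^{N(q+1)}}{\prod_{a'=0}^N\det K(\mu_{a'},t_{a'})}.\end{aligned}\tag{A.2}$$

The last fraction does not depend on $a$.

The first $q$ columns of $J(\mu)$ are affine in $\mu$, and the last is constant. Hence the determinant of $J^TMJ$ and its leading minor of order $q$ both have degree at most $2q$ in $\mu$. Expanding in the last diagonal entry gives

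$$\det K(\mu,t)=p_0(\mu)+t\,p_1(\mu),\qquad\deg p_0,\ \deg p_1\le2q .$$

By (3.2), the sum of (A.2) with weights $\beta_a$ is zero.

The finite signed measure $\sum_a\beta_a\,e^{-\mathrm{trace}(\Gamma)/2}\pi_a$ thus has a Laplace transform that converges absolutely and vanishes in a neighborhood of the origin. It is therefore the zero measure. Consequently

$$\sum_{\beta_a>0}\beta_a\pi_a=\sum_{\beta_a<0}|\beta_a|\,\pi_a .$$

Integrating $H(\Gamma)e^{\mathrm iZ/2}$ against both sides and using (A.1) proves the lemma. □
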